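# Asynchronous Gossip on Large Rings and Grids Finds Global Minima of Scalar and Submodular Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the asynchronous gossip algorithm of Ram, Nedić and Veeravalli, in which two neighbors average their iterates and take noisy gradient steps with stepsizes set by local counters. For nonconvex functions, such algorithms are known to reach stationary points or local minima. We show that on a large ring or periodic grid the same update, projected onto a box and run with a large stepsize gain and counter offset, performs global optimization. The result covers smooth functions of one variable and smooth submodular functions of many variables. We assume that the gradient errors are bounded, that the functions are assigned to the agents in random order, and that two groups of adjacent agents start at opposite corners of the box. With high probability, the distance from every agent to a global minimizer eventually stays below ε plus the radius of the set of ε-optimal points. The gain, offset and group size are polynomial in the problem parameters and independent of the network size. If the minimizer is unique and the objective is convex near it, the convergence is exact. No function values or annealing noise are used. Slow mixing is essential: on a complete graph or an expander, the same algorithm with the same initial values can be trapped near a nonglobal minimum.**

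## I. Introduction

A network of agents that minimizes a sum of nonconvex functions would like to find a global minimum. Distributed gradient methods promise much less. Their analysis shows that the agents agree and then behave like a single gradient method, which can stop at any local minimum. In this view disagreement is an error term, and a better connected network gives a better bound (see, e.g., [8]).

In this paper, we show that disagreement can do the work of a global search. We take the algorithm of Ram, Nedić and Veeravalli [15], which combines random gossip [7] with stochastic gradient steps and uses the reciprocal of a local update count as the stepsize. We add a gain, a counter offset and a projection onto a box. On a ring or a grid, different regions may settle in different wells of the objective, and the boundary between two regions then moves in favor of the deeper well. We prove that, from a suitable start, the deepest well takes over the whole network. This holds in the scalar setting of [15] with no restriction on the local minima. It also holds in any dimension for submodular functions.

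For nonconvex functions, a stationarity result is given in [15]. Stationarity results for constrained and for nonsmooth problems appear in [6] and [22], and convergence to local minima is studied in [19]. Global convergence is obtained in [18] by injecting slowly cooled Gaussian noise, and the guarantee there is asymptotic. Consensus-based optimization [11] converges globally, but it uses function values and an average over the whole population. Coupled gradient flows were proposed for global search, and tested numerically, in [17]. Centralized polynomial-time methods for continuous submodular minimization, built on a convex extension, are given in [3], [4]. We do not improve their complexity.

The mechanism behind our result is known in other fields. Invasion by the deeper well is classical for reaction-diffusion equations [2], [10], and it was carried over to rapidly stirred particle systems in [9]. It also explains threshold saturation for spatially coupled codes [13], [21]. Building a barrier from an energy minimizer is a standard device for elliptic equations (see [5]). The random walk representation of averaging can be found in [1].

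The contribution has three parts. First, we prove a *global guarantee with polynomial bounds* for a gossip gradient method with different local functions, gradient errors and uncoordinated stepsizes. We know of no earlier guarantee of this kind. Second, the guarantee is *uniform in the network size*. Averaging spreads over distance √t in time t, and the counter stepsizes of [15] decay like 1/t. These two effects stay in balance, so a single barrier, dilated by √t, works for all time. Third, we prove that *a large spectral gap destroys the effect*.

Section II states the problem, the algorithm and the assumptions. Section III estimates the algorithm over one time window and constructs the barrier. Section IV contains the main results, and Section V discusses their limits.

## II. Problem, algorithm and assumptions

The agents are the $m=M^d$ sites of the periodic grid $V=(\mathbb Z/M\mathbb Z)^d$, where $M\ge3$. Each agent is linked to its $2d$ nearest neighbors, and $d=1$ gives the ring. The network problem is

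$$\text{minimize}\quad F(x):=\frac1m\sum_{i\in V}f_i(x)\qquad\text{subject to}\quad x\in X:=[0,1]^n, \tag{1}$$

where only agent $i$ can evaluate $\nabla f_i$, and it does so with errors.

We write $x^a$ for the $a$-th coordinate of $x$, $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, and $\mathbf 1$ for the vector of ones. Inequalities between vectors are componentwise, and $\Pi$ is the projection onto $X$. We fix a global minimizer $x^*$, put $F^*=F(x^*)$, and define

$$\omega(\varepsilon)=\max\{\|x-x^*\|:\ x\in X,\ F(x)\le F^*+\varepsilon\}.$$

If $x^*$ is the only global minimizer, then $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

### A. Asynchronous Gossip Optimization Algorithm

Every agent has an independent Poisson clock of rate 1. At each tick it activates the link to a uniformly chosen neighbor. Thus each link is activated at rate $1/d$, and each agent updates at rate 2.

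When the link $\{i,j\}$ is activated at time $t$, the two agents form $\bar x=(x_i+x_j)/2$. Each $k\in\{i,j\}$ then sets

$$x_k(t)=\Pi\Big[\bar x-\alpha_k(t)\big(\nabla f_k(\bar x)+\epsilon_k(t)\big)\Big],\qquad \alpha_k(t)=\frac{c}{N+\Gamma_k(t)}. \tag{2}$$

Here $\epsilon_k(t)$ is the gradient error and $\Gamma_k(t)$ counts the updates of agent $k$ up to time $t$. The stepsize of [15] corresponds to $c=1$ and $N=0$. For the analysis we label time so that the algorithm starts at $t_0=N/2$. Then $N+\Gamma_k(t)$ has mean $2t$.

### B. Assumptions

**Assumption 1:** There is $L\ge1$ such that, for every $i$:

(a) $\|\nabla f_i(x)\|\le1$ and $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$ for all $x,y\in X$.

(b) $f_i$ is submodular, i.e., $\partial_af_i$ is nonincreasing in every coordinate other than the $a$-th.

Part (b) is no restriction when $n=1$. For $n>1$ it holds, for example, for sums of arbitrary functions of single coordinates and convex functions of differences of coordinates. Assumption 1 implies that the map $x\mapsto x-\alpha\nabla f_i(x)$ preserves order on $X$ whenever $0\le\alpha\le1/L$.

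**Assumption 2:** The $m$ functions are fixed, and they are assigned to the agents by a uniformly random permutation. The assignment, the initial iterates and the activations are independent.

This covers identical functions. By conditioning, it also covers functions drawn independently from a common distribution.

**Assumption 3:** The errors satisfy $\|\epsilon_k(t)\|\le1$. Each error has mean zero given the assignment, the initial iterates, the whole activation process, and the errors of earlier activations.

The bounds equal to 1 only fix the scale of the functions.

## III. Preliminaries

Throughout, $K$ denotes a constant that depends only on $d$ and may change from line to line. We set $q=4d$. We use two standard results.

- *Burkholder–Davis–Gundy (BDG) inequality* [12]. A martingale $Z$ with $Z_0=0$ and quadratic variation $[Z]$ satisfies $\|Z_H\|_{L^q}\le K\|[Z]_H^{1/2}\|_{L^q}$.
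- *Robbins–Siegmund theorem* [16]. Suppose nonnegative adapted sequences satisfy $\mathsf E[U_{k+1}\mid\mathcal F_k]\le U_k-A_k+B_k$. Then, almost surely on $\{\sum_kB_k<\infty\}$, the sequence $U_k$ converges and $\sum_kA_k<\infty$.

### A. Averaging Weights

Let $\mathcal L\psi(i)=\frac1{2d}\sum_{j\sim i}(\psi(j)-\psi(i))$, and let $P_\tau=e^{\tau\mathcal L}$ be the kernel of the rate-one simple random walk. For neighbors $i,j$, uniformly in $M$,

$$\sum_k|P_\tau(i,k)-P_\tau(j,k)|\le\frac K{\sqrt\tau},\qquad \sum_k\Big(P_\tau(i,k)-\frac1m\Big)^2\le\frac K{\sqrt\tau}. \tag{3}$$

These standard bounds follow, respectively, from coupling one coordinate of the walk and from the Fourier expansion of $P_{2\tau}(i,i)-1/m$.

Fix an agent $i$ and a window $[t,t+H]$ with $H\ge1$. A *backward path* starts at $i$ at time $t+H$ and runs backward to time $t$. When an activation involves its current site, we call this a *meeting*, and the path continues from either endpoint of the activated link. The *random path* makes these choices with fair coins. Averaged over the activations, it is the rate-one simple random walk, and its number $\nu$ of meetings is Poisson with mean $2H$.

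Let $\mu_\tau$ be the law of the random path after backward time $\tau$, given the activations. Then $\mu_0$ is the unit mass at $i$, and each activation replaces two entries of $\mu$ by their average.

An *update* $u$ is an activation in the window together with one of its two agents, $k(u)$. Its weight is $w_u=\mu_{\tau-}(k(u))$, where $\tau$ is the backward time of the activation. Hence $\sum_uw_u$ is the conditional mean of $\nu$ given the activations. Suppose a process $v$ evolves by pairwise averaging, followed at each update $u$ by the addition of $h_u$ to the value of agent $k(u)$. Since averaging matrices are symmetric,

$$v_i(t+H)=\langle\mu_H,v(t)\rangle+\sum_uw_uh_u. \tag{4}$$

**Lemma 1:** Let Assumptions 1–3 hold.

(a) With probability at least $1-e^{-H}$, every backward path has at most $12H$ meetings.

(b) If $\psi:V\to\mathbb R$ is deterministic and differs by at most $\kappa$ across each link, then $\|\langle\mu_H,\psi\rangle-P_H\psi(i)\|_{L^q}\le K\kappa$.

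(c) For every fixed $p\in X$ and every coordinate $a$,

$$\Big\|\frac1{2H}\sum_uw_u\big(\partial_af_{k(u)}(p)+\epsilon^a_u\big)-\partial_aF(p)\Big\|_{L^q}\le KH^{-1/4}.$$

*Proof:* (a) Let $k=\lceil12H\rceil$. If some path has $k$ meetings, then the conditional probability of $\{\nu\ge k\}$ is at least $2^{-k}$. Such a path therefore exists with probability at most

$$2^k\,\mathsf P(\nu\ge k)\le\frac{(4H)^k}{k!}\le(e/3)^{12H}\le e^{-H}.$$

(b) Let $\psi_\tau$ be deterministic and continuously differentiable in $\tau$, with differences at most $\kappa$ across links. The reversed activations are again Poisson, so

$$Z_\tau=\langle\mu_\tau,\psi_\tau\rangle-\psi_0(i)-\int_0^\tau\langle\mu_s,(\partial_s+\mathcal L)\psi_s\rangle\,ds$$

is a martingale. At an activation of $\{k,l\}$ it jumps by at most $\frac\kappa2|\mu(k)-\mu(l)|$ in absolute value. The same activation lowers $\sum_j\mu(j)^2$ by $\frac12(\mu(k)-\mu(l))^2$, and this sum starts at 1. Thus $[Z]_H\le\kappa^2/2$ on every sample path, and BDG gives

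$$\|Z_H\|_{L^q}\le K\kappa. \tag{5}$$

Part (b) is the case $\psi_\tau=P_{H-\tau}\psi$.

(c) Put $g_k=\partial_af_k(p)$ and first condition on the assignment. The difference

$$\sum_uw_ug_{k(u)}-2\int_0^H\langle\mu_\tau,g\rangle\,d\tau$$

is the final value of a martingale in backward time. Given the activations, $\sum_uw_u\epsilon_u^a$ is the final value of a martingale in forward time. The two weights of an activation add up to at most 1, so both quadratic variations are at most $\sum_uw_u$. By Jensen's inequality, $\|\sum_uw_u\|_{L^q}\le\|\nu\|_{L^q}\le KH$. Hence both quantities have $L^q$ norm at most $K\sqrt H$.

Next, apply (5) to $\psi_\tau=\int_0^{H-\tau}P_sg\,ds$. Here $(\partial_\tau+\mathcal L)\psi_\tau=-g$, and $\kappa\le K\sqrt H$ by (3). So $\int_0^H\langle\mu_\tau,g\rangle\,d\tau-\int_0^HP_\tau g(i)\,d\tau$ also has $L^q$ norm at most $K\sqrt H$.

It remains to bound

$$\frac1H\int_0^HP_\tau g(i)\,d\tau-\partial_aF(p)=\sum_k\sigma_kg_k,\qquad \sigma_k=\frac1H\int_0^H\Big(P_\tau(i,k)-\frac1m\Big)d\tau .$$

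This sum has mean zero over the assignment, and $|\sigma|\le KH^{-1/4}$ by (3). Reveal the assignment site by site, in decreasing order of $|\sigma_k|$. Exchanging the function at $k$ with the function at a later site changes the sum by at most $4|\sigma_k|$. The corresponding martingale increment is therefore at most $4|\sigma_k|$, and BDG bounds the $L^q$ norm by $K|\sigma|$. ■

### B. Evolution over One Window

The next lemma shows that an upper bound on the iterates evolves like a heat step plus a gradient step for the network objective $F$.

**Lemma 2:** Let Assumptions 1–3 hold. Let $0<\theta\le1/4$, $c\ge1$, $N\ge cL$, $t\ge t_0$ and $H=\theta t/c\ge1$. Let $b:V\to\mathbb R^n$ be deterministic, with $b\ge24\theta\mathbf 1$ and $\|b(k)-b(l)\|\le\kappa\le H^{-1/2}$ across links. For each agent $i$ there is an event of probability at least $1-Kn\theta^{-8d}H^{-d}$ on which the following holds. If $x_k(t)\le b(k)$ for all $k$, then

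$$x_i(t+H)\le P_Hb(i)-\theta\nabla F(\Pi b(i))+KL\theta\big(\theta+\kappa\sqrt H\big)\mathbf 1, \tag{6}$$

$$x_i^a(s)\le\max_kb^a(k)+24\theta\qquad\text{for all }s\in[t,t+H]\text{ and all }a. \tag{7}$$

*Proof:* Let $p=\Pi b(i)$, and let $\mathrm{dist}$ be the graph distance from $i$. The event is the intersection of the following five events.

1. Every backward path has at most $12H$ meetings.
2. $|N+\Gamma_k(s)-2t|\le4\theta t$ for all $s\in[t,t+H]$ and all $k$ with $\mathrm{dist}(k)\le12H$.
3. $\|\langle\mu_H,b\rangle-P_Hb(i)\|\le\theta^2$.
4. $\langle\mu_H,\mathrm{dist}\rangle\le(\sqrt d+1)\sqrt H$.
5. The difference in Lemma 1(c) is at most $\theta$ in absolute value for every $a$.

For event 2 it suffices to check $s=t$ and $s=t+H$. Since $H\le\theta t$, each of the at most $(25H)^d$ Poisson counters fails with probability at most $K(\theta\sqrt t)^{-q}\le K\theta^{-4d}H^{-2d}$. The other events are controlled by Lemma 1 and Markov's inequality, using $P_H\mathrm{dist}(i)\le\sqrt{dH}$. This gives the stated probability.

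On the intersection, every update of positive weight has a stepsize $\alpha_u$ that satisfies

$$\alpha_u\le\frac\theta H,\qquad\Big|\alpha_u-\frac\theta{2H}\Big|\le\frac{K\theta^2}H. \tag{8}$$

Define a process $v$ by $v(t)=b$ and the update

$$v_k\leftarrow\big[\bar v-\alpha_k(\nabla f_k(\Pi\bar v)+\epsilon_k)\big]_+,$$

with the same activations, stepsizes and errors as in (2). If $\bar x\le\bar v$, then $\bar x\le\Pi\bar v\le\bar v$. The gradient step preserves order because $\alpha_k\le1/L$, and $\Pi y\le[y]_+$ for every $y$. By induction, $x\le v$ throughout the window.

Let $v^\circ$ be obtained from $b$ by the averaging steps alone, so that $v^\circ\ge24\theta\mathbf 1$. By (8), each update on a backward path moves $v$ from the average by at most $2\theta/H$. By event 1 and induction over the updates, $\|v-v^\circ\|\le24\theta$ at all points of all backward paths, and the truncation $[\cdot]_+$ is inactive there. Applying this to the path that stays at $i$ proves (7).

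Since the truncation is inactive, (4) gives

$$v_i(t+H)=\langle\mu_H,b\rangle-\sum_uw_u\alpha_u\big(\nabla f_{k(u)}(\Pi\bar v_u)+\epsilon_u\big).$$

We have $\sum_uw_u\le12H$, so replacing $\alpha_u$ by $\theta/(2H)$ costs at most $K\theta^2$.

Given the activations, the average $\bar v_u^\circ$ is the mean of $b$ at the end of the random path, conditioned on the path passing through $u$. Each path passes through at most $12H$ updates. Therefore

$$\sum_uw_u\|\bar v_u-b(i)\|\le12H\big(24\theta+\kappa\langle\mu_H,\mathrm{dist}\rangle\big)\le KH(\theta+\kappa\sqrt H).$$

Replacing $\Pi\bar v_u$ by $p$ thus costs at most $KL\theta(\theta+\kappa\sqrt H)$. Events 3 and 5 now give (6). ■

### C. A Barrier Profile

Given $\varepsilon\in(0,1)$, define

$$\delta=\frac\varepsilon{3n},\qquad\rho=\frac\delta{2L},\qquad\ell=\frac{24n}{\delta\rho},\qquad\Lambda=2\sqrt n,\qquad A=L\Lambda+\frac{48\Lambda^3}{\rho^2}. \tag{9}$$

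We construct a curve from a nearly optimal point to the corner $\mathbf 1$. Along it, in each coordinate that is not close to 1, diffusion and the gradient together push strictly downward. The curve is used only in the analysis.

**Lemma 3:** Let Assumption 1(a) hold. There is a $\Lambda$-Lipschitz curve $\phi:\mathbb R\to X$, equal to a point $p$ on $(-\infty,0]$ and to $\mathbf 1$ on $[\ell,\infty)$, with the following properties.

(a) $F(p)\le F^*+\varepsilon$, and $\partial_aF(p)\ge\delta$ whenever $p^a<1-\rho/4$.

(b) If $\phi^a(\xi)\le1-\rho/2$, then there is a number $g$ with $|g|\le\Lambda$ such that, for all $r\in\mathbb R$,

$$\phi^a(\xi+r)\le\phi^a(\xi)+gr+\tfrac12\big(\partial_aF(\phi(\xi))-\delta\big)r^2+A|r|^3. \tag{10}$$

*Proof:* Let $G(x)$ be $F(x)-2\delta\langle\mathbf 1,x\rangle$ minus its minimum over $X$. Then $0\le G\le2n$. By the direct method, the functional

$$J(\phi)=\int_0^\ell\Big(\tfrac12|\phi'|^2+G(\phi)\Big)d\xi$$

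has a minimizer among $H^1$ curves in $X$ with $\phi(\ell)=\mathbf 1$. One competitor rests at a zero of $G$ until $\ell-1$ and then moves linearly to $\mathbf 1$. Hence $J(\phi)\le3n$.

Making $\phi$ constant to the left of a point where $G\circ\phi$ is smallest does not increase $J$. We may therefore assume that $p=\phi(0)$ minimizes $G$ along the curve, so that

$$G(p)\le3n/\ell=\delta\rho/8.$$

Extend $\phi$ by constants outside $[0,\ell]$.

To bound the speed, traverse an interval $I\subset[0,\ell]$ more slowly by a factor $s>1$. Shift the earlier part of the curve to the left and discard what leaves $[0,\ell]$. The discarded integrand is nonnegative, so minimality gives

$$0\le(s^{-1}-1)\int_I\tfrac12|\phi'|^2+(s-1)\int_IG(\phi).$$

Dividing by $s-1$ and letting $s\downarrow1$ shows that $|\phi'|^2\le4n$ almost everywhere.

(a) We have $F(p)-F^*\le G(p)+2n\delta\le\varepsilon$. If $p^a<1-\rho/4$, raising this coordinate by $\rho/4$ gives

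$$0\le G(p)+\frac\rho4\Big(\partial_aG(p)+\frac{L\rho}4\Big).$$

Thus $\partial_aG(p)\ge-\delta$, which is $\partial_aF(p)\ge\delta$.

(b) Let $\chi\ge0$ be smooth with compact support in $O=\{\xi:\phi^a(\xi)<1-\rho/4\}$. Adding a small positive multiple of $\chi$ to $\phi^a$ on $[0,\ell]$ is an admissible variation. Hence

$$\int_0^\ell\big((\phi^a)'\chi'+\partial_aG(\phi)\chi\big)\,d\xi\ge0.$$

Using (a) on the negative half-line, we obtain

$$(\phi^a)''\le\partial_aF(\phi)-\delta\quad\text{on }O$$

in the sense of distributions. So $\phi^a$ minus a second primitive of the right side is concave on each interval in $O$. The right side is $L\Lambda$-Lipschitz.

If $\phi^a(\xi)\le1-\rho/2$, then $O$ contains $\xi+r$ for all $|r|<r_0:=\rho/(4\Lambda)$. For these $r$, concavity gives (10), with $g$ a one-sided derivative of $\phi^a$ at $\xi$. For $|r|\ge r_0$, the left side of (10) exceeds the first three terms on the right by at most

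$$2\Lambda|r|+r^2\le3\Lambda r_0^{-2}|r|^3\le A|r|^3.\qquad■$$

## IV. Convergence Analysis

We say that the initial iterates are *seeded* if there are sites $z$ and $z'$ such that:

- every agent within Euclidean distance $\sqrt N$ of $z$ has $\|x_i(t_0)\|\le1/c$;
- every agent within Euclidean distance $\sqrt N$ of $z'$ has $\|x_i(t_0)-\mathbf 1\|\le1/c$.

All other agents may start anywhere in $X$. Seeding uses no information about the minimizer.

**Theorem 1:** There is a constant $K_0$, depending only on $d$, with the following property. Let Assumptions 1–3 hold, let $\varepsilon,\eta\in(0,1)$, and let

$$c\ge(2nL/\varepsilon)^{K_0},\qquad N\ge(c/\eta)^{K_0}.$$

If the initial iterates are seeded, then with probability at least $1-\eta$,

$$\|x_i(t)-x^*\|\le\omega(\varepsilon)+\varepsilon\qquad\text{for all }i\in V\text{ and all }t\ge t_0+cM^2. \tag{11}$$

*Proof:* We condition on the initial iterates. We use the seed at $z$ to prove an upper bound on the iterates, and then obtain a lower bound by symmetry.

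*Parameters.* Take the quantities in (9) and the curve of Lemma 3. Put

$$\theta=\Big(\frac\delta{K_1A}\Big)^2,\qquad R=\theta^{-1/2},$$

where $K_1$ is a sufficiently large constant depending only on $d$. In particular, $24\theta\le\rho$, $\Lambda\sqrt{2d\theta}\le1$ and $R\ge2d$. These quantities and their reciprocals are polynomially bounded in $nL/\varepsilon$. For large $K_0$ we therefore have

$$c\ge\max\{(R+\ell)^2,\ \Lambda(R+\ell)/\theta,\ 1/\rho,\ n,\ L\},\qquad N\ge2c^2.$$

We use the windows $[t_j,t_{j+1}]$, where $t_{j+1}=t_j+H_j$ and $H_j=\theta t_j/c$. Note that $H_0\ge N/(2c^2)\ge1$.

*The barrier.* Identify $z$ with one of its lifts to $\mathbb Z^d$. For $k\in\mathbb Z^d$ define

$$B_t(k)=\phi(\beta_t|k-z|-R)+\rho\mathbf 1,\qquad\beta_t=\sqrt{2dc/t}.$$

For $i\in V$, let $b_t(i)$ be the componentwise minimum of $B_t(k)$ over the lifts $k$ of $i$. The minimum is attained, because $B_t$ takes its largest possible value $(1+\rho)\mathbf 1$ outside the ball of radius $(R+\ell)/\beta_t$ around $z$.

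At time $t_0$ this radius is at most $\sqrt N$. Since $b_{t_0}\ge\rho\mathbf 1$, seeding gives $x(t_0)\le b_{t_0}$.

Consider a window, and write $t=t_j$, $t'=t_{j+1}$, $H=H_j$ and $\beta=\beta_t$. Then $\beta^2H=2d\theta$. The function $b_t$ satisfies the conditions of Lemma 2 with $\kappa=\Lambda\beta$.

The barrier moves little during the window. If $\beta_{t'}|k-z|\ge R+\ell$, then $B_{t'}(k)=B_t(k)$. Otherwise, the two arguments of $\phi$ differ by at most $(R+\ell)\theta/(2c)$. By the choice of $c$,

$$\|b_{t'}(i)-b_t(i)\|\le\theta^2\qquad\text{for all }i. \tag{12}$$

*The good event.* In each window, require the event of Lemma 2 for all agents within Euclidean distance $(R+\ell)/\beta_{t'}$ of $z$. There are at most $\big(3(R+\ell)\sqrt{H/\theta}\big)^d$ of them. Since $H_j=H_0(1+\theta/c)^j$, the total failure probability is at most

$$Kc^{10d+1}\sum_{j\ge0}H_j^{-1/2}\le Kc^{10d+4}N^{-1/2}\le\eta/2$$

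for large $K_0$. This bound does not involve $M$. From now on we work on the good event.

*Induction.* Suppose $x(t)\le b_t$. We show that $x_i^a(t')\le b_{t'}^a(i)$ for all $i$ and $a$. This is automatic if $b_{t'}^a(i)\ge1$, so suppose $b_{t'}^a(i)<1$. Then $i$ is among the agents covered by the good event.

Choose a lift $k$ of $i$ with $B_t^a(k)=b_t^a(i)$, and put $\xi=\beta|k-z|-R$. By (12), $\phi^a(\xi)\le1-\rho/2$.

Let $Y$ be the displacement of the rate-one walk on $\mathbb Z^d$ in time $H$. It has mean zero and covariance $(H/d)I$, and $\mathsf E(\beta|Y|)^3\le K\theta^{3/2}$. Set

$$r=\beta\big(|k+Y-z|-|k-z|\big).$$

Then $|r|\le\beta|Y|$ and $P_Hb_t^a(i)\le\mathsf E\,\phi^a(\xi+r)+\rho$. We claim that

$$P_Hb_t^a(i)\le b_t^a(i)+\theta\big(\partial_aF(\phi(\xi))-\delta\big)+KA\theta^{3/2}. \tag{13}$$

Suppose first that $\beta|k-z|<R/2$. Then $\phi(\xi)=p$, and $\phi(\xi+r)=p$ unless $|r|\ge1$. So $\phi^a(\xi+r)-\phi^a(\xi)\le\Lambda|r|^3$. The middle term on the right of (13) is nonnegative by Lemma 3(a), and (13) follows.

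Suppose next that $\beta|k-z|\ge R/2$. Let $r_1$ be the component of $\beta Y$ in the direction of $k-z$. Then

$$\mathsf Er_1=0,\qquad\mathsf Er_1^2=2\theta,\qquad0\le r-r_1\le\beta^2|Y|^2/R.$$

Hence $|\mathsf Er|\le K\theta^{3/2}$ and $|\mathsf Er^2-2\theta|\le K\theta^{3/2}$. Taking expectations in (10) gives (13).

Now $\Pi b_t(i)\le\Pi B_t(k)$, with equality in coordinate $a$. Submodularity and the Lipschitz condition give

$$\partial_aF(\Pi b_t(i))\ge\partial_aF(\Pi B_t(k))\ge\partial_aF(\phi(\xi))-L\rho=\partial_aF(\phi(\xi))-\delta/2.$$

We substitute this and (13) into (6), using $\kappa\sqrt H=\Lambda\sqrt{2d\theta}$ and $A\ge L\Lambda$. The gradient terms cancel, leaving

$$x_i^a(t')\le b_t^a(i)-\frac{\delta\theta}2+KA\theta^{3/2}\le b_t^a(i)-\theta^2\le b_{t'}^a(i).$$

The second inequality holds for large $K_1$, and the third is (12). Thus $x(t_j)\le b_{t_j}$ for all $j$.

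*Conclusion.* Every site has a lift within distance $\sqrt dM/2$ of $z$. If $t_j\ge cM^2/2$, then $\beta_{t_j}\sqrt dM/2\le d\le R$. In such a window $b_{t_j}\le p+\rho\mathbf 1$ at every site, and the good event covers every agent. Every time $t\ge t_0+cM^2$ lies in such a window. By (7) and Lemma 3(a),

$$x_i(t)\le p+2\rho\mathbf 1\le x^*+(\omega(\varepsilon)+\varepsilon)\mathbf 1.$$

The reflection $x\mapsto\mathbf 1-x$ preserves the algorithm and the assumptions, and it exchanges the two seeds. It gives the matching lower bound, again with failure probability at most $\eta/2$. ■

Observe that a ring with $M=\lceil5\sqrt N\rceil$ agents is seeded if one half starts at $0$ and the other half at $\mathbf 1$. It makes $2cM^3$ gradient evaluations on average by time $t_0+cM^2$. With the smallest allowed $c$ and $N$, this is polynomial in $n$, $L$, $1/\varepsilon$ and $1/\eta$.

On a very large network, seeding needs no coordination. Suppose the initial iterates are independent, with a common law whose support contains both corners. Each ball of radius $\sqrt N$ is then a seed of either type with a fixed positive probability. Since $c$ and $N$ do not depend on $M$, the initial iterates are seeded with probability tending to 1 as $M\to\infty$. The network size needed for this is not polynomially bounded in general.

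We next show that the minimizer is found exactly when $F$ is convex near it.

**Corollary 1:** Under the conditions of Theorem 1, suppose that $x^*$ is the unique global minimizer and that $F$ is convex on $\{x\in X:\|x-x^*\|\le\omega(\varepsilon)+\varepsilon\}$. Then, with probability at least $1-\eta$, every $x_i(t)$ converges to $x^*$.

*Proof:* The argument follows the convex analysis of [15]. Its constants may depend on all the data. Index the activations by $k$. After the $k$-th activation, let $y_k$ be the average iterate, and put

$$D_k^2=\sum_i|x_i-y_k|^2,\qquad U_k=\sum_i|x_i-x^*|^2.$$

Let $\alpha_{i,k}$ be the stepsize that agent $i$ would use at activation $k+1$. Each activation involves $i$ with probability $2/m$. By the law of the iterated logarithm, the sequence $e_k=\sum_i|\alpha_{i,k}-cm/(2k)|$ is summable almost surely.

Averaging on $\{i,j\}$ lowers $U_k$ by $\frac12|x_i-x_j|^2$. The conditional mean of this decrease is at least $2\gamma D_k^2$ for some $\gamma>0$, because the graph is connected. We expand the gradient step, replace $\bar x$ by $y_k$, and use that $\Pi$ is nonexpansive. This gives

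$$\mathsf E[U_{k+1}\mid\mathcal F_k]\le U_k-2\gamma D_k^2-\frac{2cm}k\langle\nabla F(y_k),y_k-x^*\rangle+C\Big(\frac{D_k}k+\frac1{k^2}+e_k\Big),$$

where $\mathcal F_k$ contains the assignment and the history. We also have $CD_k/k\le\gamma D_k^2+C'/k^2$.

On the event (11), the inner product is at least $F(y_k)-F^*\ge0$ for all large $k$, so its negative part is summable. By the Robbins–Siegmund theorem, almost surely on this event, $U_k$ converges, $D_k\to0$, and $\sum_k(F(y_k)-F^*)/k<\infty$. A subsequence of $y_k$ therefore tends to $x^*$, and so $U_k\to0$. ■

When distant points have nearly optimal values, $\omega(\varepsilon)$ is large. A single shared random number removes this difficulty and gives a polynomial bound on the objective value.

**Corollary 2:** Let Assumptions 1–3 hold and let $\Delta,\eta\in(0,1)$. Draw $\zeta$ independently and uniformly from $[0,\Delta/(2n)]$. Run (2) from seeded initial iterates on the functions $\frac12(f_i(x)-\zeta\langle\mathbf 1,x\rangle)$, with $c$ and $N$ as in Theorem 1 for $\varepsilon=\Delta^4\eta^2/(800n^6)$. Then, with probability at least $1-2\eta$,

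$$F(x_i(t))\le F^*+\Delta\qquad\text{for all }i\in V\text{ and all }t\ge t_0+cM^2.$$

*Proof:* We use the monotonicity argument of [20]. For real $s$, let $x[s]$ minimize $F_s=F-s\langle\mathbf 1,\cdot\rangle$ over $X$. Submodularity gives $F(x)+F(x')\ge F(x\wedge x')+F(x\vee x')$. Taking $x'=x[s+\tau]$ with $\tau>0$, we get

$$F_s(x)-\min F_s\ge F_s(x)-F_s(x\wedge x')\ge\tau\langle\mathbf 1,(x-x[s+\tau])_+\rangle.$$

By reflection, the same lower bound on $F_s(x)-\min F_s$ holds with $(x[s-\tau]-x)_+$. In particular, $x[s]$ is nondecreasing in $s$.

Take $\tau=\sqrt{2\varepsilon}$. For the objective $F_\zeta/2$ and its minimizer $x[\zeta]$, these bounds give

$$\omega(\varepsilon)\le\langle\mathbf 1,x[\zeta+\tau]-x[\zeta-\tau]\rangle+\tau.$$

The function $s\mapsto\langle\mathbf 1,x[s]\rangle$ is nondecreasing with values in $[0,n]$. So the right side has mean at most $5n^2\tau/\Delta=\eta\Delta/(4n)$. With probability at least $1-\eta$, we therefore have $\omega(\varepsilon)\le\Delta/(4n)$. If (11) also holds, then

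$$F(x_i(t))\le F(x[\zeta])+n(\omega(\varepsilon)+\varepsilon)\le F^*+\Delta/2+\Delta/2.\qquad■$$

Finally, we show that good connectivity destroys the effect. Algorithm (2) is defined in the same way on any connected regular graph. Let $\lambda\in(0,2]$ be the spectral gap of the rate-one simple random walk on that graph.

**Theorem 2:** Consider (2) on a connected regular graph, with $n=1$, no gradient errors, and $f_i=F$ for all $i$, where $F$ satisfies Assumption 1. Suppose that $F'(y)(y-\frac12)\ge0$ for $|y-\frac12|\le r$, where $0<r\le\frac12$. If the average iterate $y(t)$ starts at $\frac12$, then

$$\mathsf P\Big(|y(t)-\tfrac12|>r\text{ for some }t\Big)\le\frac{7Lc}{r^2\sqrt{N\lambda}}.$$

*Proof:* Put $\sigma=c/\sqrt N$. We may assume $\sigma^2\le\lambda$, since otherwise the bound exceeds 1. Projection only shortens a step, so each update has the form $x_k=\bar x-\tilde\alpha F'(\bar x)$ with $0\le\tilde\alpha\le\alpha_k$. Summing over all updates of all agents, $\sum\alpha_k^2\le m\sigma^2$.

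Fix a finite horizon. Let $D^2=\sum_i(x_i-y)^2$. Define $S\ge0$ by $mS^2=\mathsf E\sum(\bar x-y)^2$, where the sum is over the updates up to the horizon and $y$ is the average just before the activation. Each agent updates at rate 2, so $mS^2\le2\,\mathsf E\int D^2dt$. By the Cauchy–Schwarz inequality,

$$\mathsf E\sum\alpha_k|\bar x-y|\le m\sigma S.$$

Initially $D^2\le m/4$. Averaging lowers $D^2$ at mean rate at least $\lambda D^2$, and an update raises it by at most $2\alpha_k|\bar x-y|+\alpha_k^2$. Hence

$$\lambda S^2/2\le1/4+2\sigma S+\sigma^2.$$

Since $\sigma^2\le\lambda\le2$, this implies $S\le5/\sqrt\lambda$.

While $|y-\frac12|\le r$, we have $F'(\bar x)(y-\frac12)\ge-Lr|\bar x-y|$. An activation of $\{i,j\}$ then raises $(y-\frac12)^2$ by at most

$$\sum_{k\in\{i,j\}}\Big(\frac{2Lr}m\alpha_k|\bar x-y|+\frac2{m^2}\alpha_k^2\Big).$$

Summing up to the first exit from the interval, we get

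$$r^2\,\mathsf P(\text{exit by the horizon})\le2Lr\sigma S+2\sigma^2/m\le7L\sigma/\sqrt\lambda.$$

Letting the horizon grow completes the proof. ■

To compare the two theorems, let $F$ be twice continuously differentiable, with a nondegenerate local minimum at $\frac12$ and a unique, nondegenerate global minimizer elsewhere. Start half of the agents at 0 and half at 1. Choose $c$, then $N$, then an even $m$ sufficiently large. On the ring, with the two halves contiguous, all agents converge to the global minimizer with probability at least $1-\eta$. On the complete graph, or on a regular expander, the average stays near the wrong minimum forever with probability at least $1-\eta$. The functions, stepsizes and initial values are the same in both cases.

## V. Discussion

A slowly mixing network keeps different wells occupied long enough for their depths to be compared, although no agent evaluates a function. The relevant quantity is $N\lambda$. Theorem 1 applies to rings on which it is bounded by a constant, while Theorem 2 shows failure once it is large compared with $(Lc/r^2)^2$.

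We have not optimized the polynomials in Theorem 1, and their degrees are large. We make no claim for the particular choice $c=1$, $N=0$. Some structural assumption is unavoidable for a polynomial bound, since global minimization of general smooth functions needs a number of gradients exponential in $n$ [14]. Two questions remain open. One is which networks, beyond rings and grids, let the deepest well spread. The other is whether a sufficiently large network still finds the global minimum without submodularity, where the comparison argument of Lemma 2 is unavailable.
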